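# Stochastic Complexity and Mean–Variance Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture model with a redundant component is singular, and its stochastic complexity is usually obtained from a resolution of singularities. In this way Yamazaki, Aoyagi and Watanabe found the leading term $\frac34\log n$ for a mixture of two binomial distributions trained on samples from a single one. This paper proves their theorem by one change of variables and dominated convergence. The new variables are the mean and the signed standard deviation of the mixing distribution, and the coefficient $3/4$ is read from the Jacobian. The proof uses no zeta function, resolution of singularities or empirical process theory. It also shows that the remainder converges and identifies its limit.

## 1. Introduction

Mixture models are often trained with more components than the data require. The true distribution is then represented by many parameters, the Fisher information matrix is degenerate, and the Gaussian approximation behind BIC fails. The stochastic complexity of such a model has to be calculated by other means.

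The standard method is due to Watanabe [9]. Based on Hironaka's resolution theorem, it expresses the stochastic complexity through the largest pole of a zeta function. Yamazaki, Aoyagi and Watanabe [11, Theorem 2] applied it to a mixture of two binomial distributions whose true distribution has one component. They made the Kullback information non-degenerate, constructed a toric modification from its Newton diagram, and obtained the coefficient $3/4$ (see also [12]). T. Watanabe and S. Watanabe [10] extended the result to multinomial mixtures and Dirichlet priors. Each of these proofs computes a pole and then appeals to the general theory.

Direct calculations are known for related models. Kariya and Watanabe [5] derived limits of the marginal likelihood ratio by rescaling, for normal mixtures with one fixed component and a prior that shrinks with the sample size. Kariya [4] studies mixtures with one fixed component using the mean as a coordinate. These are the closest earlier works in method.

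In this paper, both components are free and the prior is fixed. We show that a single rescaling of almost the whole parameter space turns the marginal likelihood ratio into $n^{-3/4}$ times a convergent integral. Several ingredients are borrowed:

- The mean is the variable already introduced in [11]. Parametrizing a mixture by its overall mean and variance appears in [6].
- The scale $n^{-1/4}$ for redundant components is known from Chen [1].
- Integrating a rescaled likelihood ratio under a bound in terms of the Hellinger distance follows the classical approach of [2].
- The identity (8) below is the orthogonality of the Krawtchouk polynomials [8].

## 2. Bayesian Learning and Stochastic Complexity

This section fixes the notation and lists the results that we cite.

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a true distribution $q$ on $\{0,\dots,N\}$, with $q_k=q(k)>0$ for all $k$. For a learning machine $p(x|w)$ and a prior density $\varphi$ on the parameter set $W$, put

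$$
H_n(w)=\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{p(X_i|w)},\qquad
Z(X^n)=\int_W e^{-nH_n(w)}\varphi(w)\,dw .
$$

The average stochastic complexity is

$$
F(n)=-E[\log Z(X^n)]. \tag{1}
$$

Let $n_k$ be the number of samples equal to $k$. We measure the deviations of the data and of the machine from $q$ by two vectors $\xi_n$ and $\delta=\delta(n,w)$ in the Euclidean space $\mathbb R^{N+1}$,

$$
\xi_{n,k}=\frac{n_k-nq_k}{\sqrt{nq_k}},\qquad
\delta_k=\sqrt n\,\frac{p(k|w)-q_k}{\sqrt{q_k}} .
$$

For each $n$, both $H_n$ and $Z(X^n)$ depend on the samples only through $\xi_n$. By the central limit theorem, $\xi_n$ converges in law to a standard Gaussian vector $\xi$ in the hyperplane orthogonal to $(\sqrt{q_k})_k$. Moreover,

$$
E|\xi_n|^2=\sum_k(1-q_k)=N=E|\xi|^2. \tag{2}
$$

The central limit theorem and the following two textbook facts [3] are needed only for the convergence of the constant term.

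- *Skorokhod representation.* Random vectors that converge in law can be realized on one probability space, with the same individual laws, so that they converge almost surely.
- *Extended dominated convergence.* If $|U_n|\le V_n$, if $U_n\to U$ and $V_n\to V$ almost surely, and if $EV_n\to EV<\infty$, then $EU_n\to EU$.

## 3. Likelihood Ratio on a Finite Set

We need one global bound and one local expansion. Neither depends on the form of the machine.

**Lemma 1** *(a) Let $c=\min_k q_k/8$. For all $n$, all samples and all $w$,*

$$
-nH_n(w)\le 2|\xi_n|^2-c|\delta|^2 .
$$

*(b) Fix $R>0$. As $n\to\infty$, uniformly over all samples and all $w$ with $|\delta|\le R$,*

$$
-nH_n(w)=\langle\xi_n,\delta\rangle-\frac12|\delta|^2+O\!\left(\frac{1+|\xi_n|}{\sqrt n}\right).
$$

**(Proof of Lemma 1)** With the convention $0\log0=0$,

$$
-nH_n(w)=\sum_k\bigl(nq_k+\sqrt{nq_k}\,\xi_{n,k}\bigr)\log\frac{p(k|w)}{q_k}, \tag{3}
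$$

where the coefficient of the logarithm is $n_k\ge0$.

(a) Put $h_k=\sqrt n\,(\sqrt{p(k|w)}-\sqrt{q_k})$. Since $\log x\le2(\sqrt x-1)$, the logarithm in (3) is at most $2h_k/\sqrt{nq_k}$. Both distributions sum to one, so $2\sum_k\sqrt{nq_k}\,h_k=-|h|^2$. Hence

$$
-nH_n(w)\le-|h|^2+2\langle\xi_n,h\rangle\le2|\xi_n|^2-\tfrac12|h|^2 .
$$

Finally, $|h_k|\ge\sqrt{q_k}\,|\delta_k|/2$, because $\sqrt{p(k|w)}+\sqrt{q_k}\le2$.

(b) The logarithm in (3) is $\log(1+t_k)$, where $t_k=\delta_k/\sqrt{nq_k}=O(n^{-1/2})$. Expand it as $t_k-t_k^2/2+O(n^{-3/2})$ where it multiplies $nq_k$, and as $t_k+O(n^{-1})$ where it multiplies $\sqrt{nq_k}\,\xi_{n,k}$. The claim follows from $\sum_kq_kt_k=0$. **(End of Proof)**

## 4. Main Results

We now define the coordinates, estimate $\delta$ in them, and prove the theorem.

### 4.1. Proposed Coordinates

Fix $0<p^*<1$. A parameter $w=(a,p_1,p_2)$ describes a mixing distribution with mass $a$ at $p_1$ and mass $1-a$ at $p_2$. Its mean, measured from $p^*$, and its signed standard deviation are

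$$
\mu=ap_1+(1-a)p_2-p^*,\qquad \sigma=\sqrt{a(1-a)}\,(p_1-p_2).
$$

**Definition 1** *The mean–variance coordinates of $w$ at sample size $n$ are $(a,u,v)$, where $u=n^{1/2}\mu$ and $v=n^{1/4}\sigma$.*

For fixed $0<a<1$, this is an invertible affine change of $(p_1,p_2)$. Its inverse $w=w_n(a,u,v)$ is

$$
p_1=p^*+\frac{u}{n^{1/2}}+\frac{v}{n^{1/4}}\sqrt{\frac{1-a}{a}},\qquad
p_2=p^*+\frac{u}{n^{1/2}}-\frac{v}{n^{1/4}}\sqrt{\frac{a}{1-a}}, \tag{4}
$$

and the volume element is

$$
dw=n^{-3/4}\,\frac{da\,du\,dv}{\sqrt{a(1-a)}}. \tag{5}
$$

### 4.2. Mixture of Binomial Distributions

Let $N\ge2$, as in [11], and write $b_k(\theta)=\binom Nk\theta^k(1-\theta)^{N-k}$. The learning machine and the true distribution are

$$
p(k|w)=a\,b_k(p_1)+(1-a)\,b_k(p_2),\qquad q_k=b_k(p^*). \tag{6}
$$

The parameter set is $W=[0,1]\times I^2$, where $I\subset[0,1]$ is any interval containing $p^*$. In [11], $I=(0,1/2]$.

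Define vectors $\kappa_0,\dots,\kappa_N\in\mathbb R^{N+1}$ by

$$
\left(\frac{b_k(p^*+s)}{\sqrt{q_k}}\right)_{k}=\sum_{j=0}^Ns^j\kappa_j , \tag{7}
$$

so that $\kappa_0=(\sqrt{q_k})_k$. With $\tau=p^*(1-p^*)$, the binomial theorem gives

$$
\sum_k\frac{b_k(p^*+s)\,b_k(p^*+t)}{q_k}
=\left(\frac{(p^*+s)(p^*+t)}{p^*}+\frac{(1-p^*-s)(1-p^*-t)}{1-p^*}\right)^{N}
=\left(1+\frac{st}{\tau}\right)^{N}. \tag{8}
$$

Comparing coefficients, the $\kappa_j$ are mutually orthogonal and $|\kappa_j|^2=\binom Nj\tau^{-j}\ge1$.

**Lemma 2** *(a) There is a constant $L$ such that, for all $n$ and all $w\in W$,*

$$
u^2+v^4\le|\delta|^2\le L(u^2+v^4).
$$

*(b) For fixed $(a,u,v)\in(0,1)\times\mathbb R^2$ and $w=w_n(a,u,v)$, we have $\delta\to u\kappa_1+v^2\kappa_2$ as $n\to\infty$.*

**(Proof of Lemma 2)** Put $M_j=a(p_1-p^*)^j+(1-a)(p_2-p^*)^j$. By (7) and orthogonality,

$$
\delta=\sqrt n\sum_{j=1}^NM_j\kappa_j,\qquad |\delta|^2=n\sum_{j=1}^NM_j^2|\kappa_j|^2,
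$$

where $M_1=\mu$ and $M_2=\mu^2+\sigma^2$.

(a) The terms $j=1,2$ give the lower bound. On $W$ we have $|p_i-p^*|\le1$ and $|\mu|\le1$. Thus $M_j^2\le M_2^2\le2(\mu^2+\sigma^4)$ for $j\ge2$, which gives the upper bound.

(b) We have $\sqrt nM_1=u$ and $\sqrt nM_2=v^2+u^2/\sqrt n$. By (4), $M_j=O(n^{-3/4})$ for $j\ge3$. **(End of Proof)**

### 4.3. Application of Coordinates

The prior is left implicit in [11]. We assume the following condition, which holds in particular for every prior that is positive and continuous on the closure of $W$.

**(A1)** The density $\varphi$ is bounded and continuous on $W$, and $\varphi(a_0,p^*,p^*)>0$ for some $0<a_0<1$.

**Theorem 1** *Consider the machine and the true distribution (6), with $p^*$ in the interior of $I$. Under (A1), there is a constant $C$ independent of $n$ such that*

$$
F(n)=\frac34\log n+C+o(1)\qquad(n\to\infty).
$$

This is Theorem 2 of [11]. The statement printed there omits the term $o(1)$ and admits the endpoint $p^*=1/2$ of $I=(0,1/2]$. Section 5 shows that both corrections are necessary.

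**(Proof of Theorem 1)** By (5),

$$
n^{3/4}Z(X^n)=\int_{(0,1)\times\mathbb R^2}e^{-nH_n(w_n)}\,\varphi(w_n)\,\frac{da\,du\,dv}{\sqrt{a(1-a)}}, \tag{9}
$$

where the integrand is taken to be zero if $w_n\notin W$.

*(Step 1) Bounds.* By Lemmas 1(a) and 2(a), the integrand of (9) is at most

$$
(\sup\varphi)\,e^{2|\xi_n|^2}\,\frac{e^{-c(u^2+v^4)}}{\sqrt{a(1-a)}}, \tag{10}
$$

and the last factor is integrable on $(0,1)\times\mathbb R^2$.

For a lower bound, take a small closed interval $J\subset(0,1)$ around $a_0$ and restrict (9) to the box $J\times[-1,1]^2$. By (4) and (A1), for all large $n$ the point $w_n$ lies in $W$ and $\varphi(w_n)\ge\varphi(a_0,p^*,p^*)/2$ throughout this box. There $|\delta|^2\le2L$ by Lemma 2(a), so Lemma 1(b) gives $nH_n(w_n)=O(1+|\xi_n|)$ uniformly.

The two bounds yield constants $B$ and $n_0$ such that, for $n\ge n_0$ and every sample,

$$
\bigl|\log\bigl(n^{3/4}Z(X^n)\bigr)\bigr|\le B\,(1+|\xi_n|^2). \tag{11}
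$$

By (1) and (2), this already proves $F(n)=\frac34\log n+O(1)$.

*(Step 2) Limit.* By the Skorokhod representation, we may assume that $\xi_n\to\xi$ almost surely. Fix an outcome where this holds. Then $\sup_n|\xi_n|<\infty$, so (10) provides an integrable majorant independent of $n$. For each $(a,u,v)$, the point $w_n$ tends to $(a,p^*,p^*)$ and eventually lies in $W$. Lemmas 1(b) and 2(b) and dominated convergence give

$$
n^{3/4}Z(X^n)\longrightarrow A\,Y(\xi)\in(0,\infty),
$$

where

$$
A=\int_0^1\frac{\varphi(a,p^*,p^*)}{\sqrt{a(1-a)}}\,da,\qquad
Y(\xi)=\int_{\mathbb R^2}\exp\Bigl(\langle\xi,u\kappa_1+v^2\kappa_2\rangle-\tfrac12|u\kappa_1+v^2\kappa_2|^2\Bigr)du\,dv .
$$

By (2) and (11), extended dominated convergence applies to the logarithms, with $V_n=B(1+|\xi_n|^2)$. Hence $F(n)-\frac34\log n$ converges to the finite constant $C=-\log A-E\log Y(\xi)$. **(End of Proof)**

## 5. Discussion & Conclusion

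First, we compare the proof with the algebraic geometrical one. The set of true parameters has three branches,

$$
\{p_1=p_2=p^*\},\qquad\{a=0,\ p_2=p^*\},\qquad\{a=1,\ p_1=p^*\}.
$$

A proof by resolution has to examine these branches and their crossings, compare the poles from all charts, and pass from the largest pole to $F(n)$ by the theory of [9]. Here the first two tasks reduce to the integrability of $1/\sqrt{a(1-a)}$, and Lemma 1 replaces the third. The coefficient $\frac34=\frac12+\frac14$ is the sum of the scaling exponents of the mean and the standard deviation.

The same integral explains the effect of the prior. If $\varphi$ is multiplied by a Dirichlet factor $(a(1-a))^{\alpha-1}$ and normalized, the majorant remains integrable exactly when $\alpha>1/2$, and in that range the proof is unchanged. This agrees with the phase transition at $\alpha=1/2$ in [10] and with the threshold for the posterior in [7].

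Second, we justify the two corrections to the statement in [11]. Neither argument is used in the proof of Theorem 1.

*(a) The term $o(1)$ cannot be dropped.* Take $I=(0,1/2]$, $p^*=1/3$ and the uniform prior. Every $Z(X^n)$ is a positive rational number, and the probability of every sample is an integer multiple of $3^{-Nn}$. Therefore $\exp\{3^{2Nn}(F(2n)-F(n))\}$ is rational. An exact equality $F(n)=\frac34\log n+C$ for large $n$ would make this number $2^{r/4}$ with $r=3^{2Nn+1}$ odd, which is irrational.

*(b) The coefficient changes at the endpoint.* The value $p^*=1/2$ is covered by Theorem 1 whenever it is interior to $I$, for example when $I=[0,1]$. If the parameter set ends there, the following holds instead.

**Proposition 1** *Let $I=(0,1/2]$ and $p^*=1/2$, and let $\varphi$ lie between two positive constants. Then $F(n)=\log n-\log\log n+O(1)$.*

**(Proof of Proposition 1)** Put $x_i=1/2-p_i\in[0,1/2)$. Then $|\mu|=ax_1+(1-a)x_2$ and $\sigma^2\le M_2\le|\mu|$. Lemma 2(a) gives $n\mu^2\le|\delta|^2\le2Ln\mu^2$.

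By Lemma 1(a), $Z(X^n)\le(\sup\varphi)\,e^{2|\xi_n|^2}\int_We^{-cn\mu^2}dw$. By symmetry, it suffices to integrate over $a\le1/2$, where $\mu^2\ge a^2x_1^2+x_2^2/4$. The integral is therefore

$$
O\left(\frac1{\sqrt n}\int_0^{1/2}\min\Bigl\{1,\frac1{a\sqrt n}\Bigr\}\,da\right)=O\left(\frac{\log n}{n}\right).
$$

Conversely, for $n>4$ the subset of $W$ given by

$$
\frac2{\sqrt n}\le a\le1,\qquad 0\le x_1<\frac1{a\sqrt n},\qquad 0\le x_2<\frac1{\sqrt n}
$$

has volume $n^{-1}\log(\sqrt n/2)$. On this set $|\delta|^2\le8L$, so $nH_n(w)=O(1+|\xi_n|)$ by Lemma 1(b). Thus $\log\bigl(nZ(X^n)/\log n\bigr)=O(1+|\xi_n|^2)$ uniformly in the sample, and (2) completes the proof. **(End of Proof)**

Last, we make the constant in Theorem 1 explicit. Since $\kappa_0,\kappa_1,\kappa_2$ are orthogonal, the variables $\eta_j=\langle\xi,\kappa_j\rangle/|\kappa_j|$ for $j=1,2$ are standard normal, and $Y(\xi)$ factors as

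$$
Y(\xi)=\frac{\sqrt{2\pi}\,e^{\eta_1^2/2}}{|\kappa_1|\,|\kappa_2|^{1/2}}\int_{\mathbb R}e^{\eta_2t^2-t^4/2}\,dt .
$$

Consequently,

$$
C=\frac12\log\frac{N}{2\pi e\tau}+\frac14\log\frac{N(N-1)}{2\tau^2}
-\log\int_0^1\frac{\varphi(a,p^*,p^*)}{\sqrt{a(1-a)}}\,da
-E\log\int_{\mathbb R}e^{\eta_2t^2-t^4/2}\,dt .
$$

The last term is an absolute constant. Numerical approximations of the stochastic complexity in this model can thus be checked against the constant term as well as the coefficient of $\log n$.
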